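# Byzantine Computing on Core-Periphery Networks: Checkable Algorithms at Constant Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-periphery networks were proposed by Avin, Borokhovich, Lotker and Peleg as an architecture that is fast, sparse and robust, but their algorithms assume that no node fails. We show that the three goals can be met together. For every fixed $\varepsilon>0$ we design an $n$-node core-periphery network with $O(n)$ links that tolerates $n^{1/2-\varepsilon}$ Byzantine nodes, chosen adaptively by a computationally unbounded adversary with full information.

This network executes, with constant slowdown, every core algorithm that uses $O(\sqrt n)$ words per machine and whose local steps can be checked by circuits of logarithmic depth. With high probability, the inputs and outputs agree exactly with one fault-free run, except at the faulty nodes and at most equally many honest ones. In particular, sorting, routing, median finding and mode finding take $O(1)$ rounds. The exponent $1/2$ cannot be improved on any topology.

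## 1 Introduction

A good network architecture should compute quickly, use few links, and keep working when some of its nodes misbehave. The familiar topologies each miss one of these goals. A *star* is fast and sparse, but depends entirely on its center. A *clique* has no weak point, but needs quadratically many links. A *constant degree expander* is sparse and survives many faults, but its diameter rules out constant running times.

Avin et al. (2014) proposed *core-periphery networks* as a compromise. When the number of links is linear, such a network has a core of $\Theta(\sqrt n)$ nodes that behaves like a clique. The periphery hands its inputs to the core, which computes and hands back the outputs. Many tasks then take a constant number of rounds. Robustness is among the stated aims of that design, but is not analyzed there, and the core is an obvious target. A single lying core node can falsify the rank of almost every value in the network.

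This raises the question of whether robustness must be paid for in time or in links. We study it for an *adaptive full-information* adversary, which sees every state and every coin already tossed, and picks its victims as the execution proceeds. Replication is of little help here. If a piece of work is given to a small committee, even a random one, the adversary corrupts that committee. Giving each piece to $2f+1$ nodes, in order to outvote $f$ faults, multiplies the traffic by $f$.

Our main result is that, up to $n^{1/2-\varepsilon}$ faults, a constant factor in time and in links suffices for every *checkable* core algorithm. Checkable means that the result of each local computation can be verified by a circuit of depth $O(\log n)$. The guarantee is exact: apart from a set of lost nodes no larger than the set of faulty ones, all honest nodes take part in one common fault-free run.

The network satisfies the three axioms of Avin et al., and has three further properties.

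1. Each node has a constant number of representatives in the core, arranged so that few nodes can be cut off.
2. The core splits into districts whose members communicate over wide, reliable channels.
3. The periphery tosses a common coin for the core.

The third property gives the periphery an essential role. A core of $k$ nodes cannot, by itself, reach agreement in constant time against much more than $\sqrt k$ adaptive faults. With its periphery it withstands $k^{1-2\varepsilon}$.

| Task | Rounds on our network, $n^{1/2-\varepsilon}$ faults | Lower bound on any network, $n^{1/2+\varepsilon}$ faults |
|---|---|---|
| Checkable core program of $T\le n^{O(1)}$ steps | $O(T)$ | $\tilde\Omega(n^{\varepsilon})$ for some program with $T=O(1)$ |
| Median, mode | $O(1)$ | $\tilde\Omega(n^{\varepsilon})$ |
| Sorting, ranks, number of distinct values | $O(1)$ | |
| Routing | $O(1)$ | |
| Minimum spanning forest, $O(1)$ input edges per node | $O(\log n)$ | |

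*Table 1: Summary of results. All algorithms are randomized and succeed with high probability.*

The hardest part is to verify the work of the core without repeating it. Each result must convince more nodes than the adversary can corrupt, while only a constant number of nodes, on average, can afford to read it. We store all data under a constant-rate code, and let every worker prove its result to an entire district by short interactive proofs. Rejected work is redone with rapidly growing redundancy.

The result concerns one specially designed network, and its constants grow exponentially with $1/\varepsilon$. We do not know whether checkability can be dropped.

We turn to related work. Without faults, Lenzen (2013) gave constant-round routing and sorting on the congested clique, and Balliu et al. (2016) computed minimum spanning trees of core-periphery networks in $O(\log n)$ rounds. The idea of giving up a few honest nodes in a sparse network is due to Dwork et al. (1988). In that line, Bafna and Minzer (2025) transmit messages on constant degree networks with a constant fraction of faults, at polylogarithmic cost.

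The closest general simulations are the following. On the congested clique, Censor-Hillel et al. (2025) handle a constant fraction of crashes deterministically, turning $T$ rounds into $T^2n^{o(1)}$. Fischer and Parter (2025) handle corrupted links. Chan et al. (2020) simulate massively parallel algorithms with constant round overhead, under cryptographic assumptions and static corruptions. Spielman (1996) and Damgård et al. (2010) compute on encoded data with polylogarithmic overhead. Several of these works tolerate more faults than we do, or provide privacy. To our knowledge, none achieves constant overhead against adaptive Byzantine nodes with full information. Theorem 5 obtains this for the plain congested clique as well.

Several of our tools are borrowed. The interactive proof follows Goldwasser et al. (2015), and constant-round versions for logarithmic depth are due to Goldreich and Rothblum (2020). Linking such a proof to a constant-rate tensor code is the technique of Meir (2013) and Ron-Zewi and Rothblum (2020). Electing a leader only after it has spoken is an idea familiar from Feldman and Micali (1997). Trees of growing committees appear in King and Saia (2011), and reassignment of unfinished work in Kanellakis and Shvartsman (1992). The lower bound adapts Bar-Joseph and Ben-Or (1998).

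Section 2 defines the model and builds the network. Section 3 proves the lower bound and presents the general algorithm. Section 4 applies it to specific tasks.

## 2 Robust design for core-periphery networks

### 2.1 Preliminaries

We work in the synchronous CONGEST model on a simple graph with $n$ nodes. A *word* has $\lceil\log n\rceil$ bits, and a link carries $O(1)$ words per round. The topology is known to the nodes, and local computation is free.

Throughout, $\varepsilon\in(0,1/2)$ is fixed and $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Hidden constants may depend on $\varepsilon$, on $c$, and on the constants of the program being executed.

A *CP-network* (Avin et al., 2014) has a core and a periphery that satisfy three axioms.

- $\mathcal A_B$: a core node with $x$ neighbors in the core has $O(x+1)$ neighbors outside it.
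- $\mathcal A_E$: all pairs of core nodes can exchange a message in $O(1)$ rounds.
- $\mathcal A_C$: all periphery nodes can get a message to the core in $O(1)$ rounds.

In every round the nodes first toss their coins. The adversary sees all states and all coins tossed so far, may corrupt further nodes within its total budget, and then dictates the messages of the corrupted nodes. A node is *honest* as long as it has not been corrupted. Missing or malformed messages are read as zeros.

A *core program* runs on $\lceil\sqrt n\rceil$ machines, each with a memory of $O(\sqrt n)$ words. It has $T\le n^{O(1)}$ steps, each in two parts.

1. Every machine replaces its memory $X$ by some $Y$ with $(X,Y)\in R$. The relation $R$ may depend on the machine and the step, and allows at least one $Y$ for each $X$.
2. The words of all memories are rearranged by a permutation fixed in advance.

The program is *checkable* if every $R$ is decided by a Boolean circuit of fan-in two and depth $O(\log n)$. Finding $Y$ may be arbitrarily hard, and $Y$ may contain a certificate. A deterministic round on a clique core with $O(\sqrt n)$ words per node is one step of a core program.

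Each network node has an input and an output of $O(1)$ words. They occupy fixed places in the initial and final memories, and the other initial words are zero. A *run* is any sequence of memories permitted by the program.

An execution in the network is *robust* if there are a run and a set of *lost* nodes with the following property: every node that stays honest and is not lost has its true input in that run, and produces the output assigned to it by that run. Only honest nodes are counted as lost.

### 2.2 The network

Let $d=\lceil 20/\varepsilon\rceil$, and let $q$ be the least power of two with $q^{d+10}\ge\sqrt n$. Put

$$k=q^{d+10},\qquad N=q^d,\qquad f=N/q^{10}.$$

Then $k=\Theta(\sqrt n)$, $q=n^{\Theta(1)}$, and $f=k/q^{20}\ge n^{1/2-\varepsilon}$. We allow the adversary $f$ corruptions. The letter $t$ denotes a sufficiently large odd constant, which may differ between uses.

The next lemma is our protection against adaptivity. It holds for all fault sets at once.

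**Lemma 1.** *Each of at most $n^2$ objects makes $t$ random choices, a choice being a set of nodes. Say that a set $Z$* spoils *an object if at least $t/4$ of its choices meet $Z$. Suppose that for every fixed $Z$ with $|Z|\le 3f$, each choice meets $Z$ with probability at most $1/q$, conditioned on all earlier choices. Then w.h.p. every such $Z$ spoils at most $|Z|$ objects.*

*Proof.* A given set of size $z$ spoils $z+1$ given objects with probability at most $(2^tq^{-t/4})^{z+1}$. There are at most $n^{3(z+1)}$ ways to pick the set and the objects. Summing over $z\ge0$ gives at most $2n^32^tq^{-t/4}$, which is below $n^{-c}$ for large $t$. ∎

The network $G_n$ has three parts.

**Core.** The core is a clique on $k$ nodes, named by the strings in $[q]^{d+10}$. The first $d$ digits of a name give the node's *position*, and the last ten give its *district*. Each district has $N$ nodes.

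**Representatives.** Every node, including every core node, chooses $t$ representatives in the core and is linked to them. Repetitions are allowed. The choices are made in turn, each uniformly among the core nodes chosen fewer than $2tk$ times so far. Since $n\le k^2$, at least $k/2$ core nodes are always available. Hence Lemma 1 applies, and we fix an outcome for which its conclusion holds.

**Coin trees.** Take $\log N$ complete $q^2$-ary trees of height $d$. Each has $N^2$ leaves. Give every tree vertex at height $i$ a *committee* of $q^i$ periphery nodes, with all committees disjoint. Link each committee completely to the committee of its parent, and each root committee completely to the core.

One tree uses at most $2N^2$ nodes and $dqN^2+Nk$ links, so all trees together use $o(n)$ of each. Thus $G_n$ has $O(n)$ links and maximum degree $O(\sqrt n)$. Its core is a clique, every periphery node has a core neighbor, and every core node has $O(k)$ outside neighbors. So $G_n$ is a CP-network.

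### 2.3 Structural implications of the design

The first property is immediate from the choice of representatives.

**Claim 1 (Representation).** *For every set $F$ of at most $f$ nodes, all but at most $|F|$ nodes have a majority of their representatives outside $F$.*

In a *super-round*, every core node sends $O(q^{10})$ words to each node of its district. It also sends $O(k/q)$ words to each node whose name differs from its own only in one of the last ten digits.

**Claim 2 (Channels).** *A super-round can be carried out in $O(1)$ rounds with the following guarantee. There is a set of at most $3f$* bad *core nodes, which includes the corrupted ones, is determined by the current set of corrupted nodes, and grows with it. Call the other core nodes* good. *Every message between a good node and an honest node, in either direction, arrives intact.*

*Proof.* Each node sends and receives at most $Ak$ words, for a constant $A$. We send each word along $t$ two-hop paths in the core, and the receiver takes the majority.

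Choose the relays in turn. Each is uniform among the core nodes for which the first link has served fewer than $4At$ times as a first hop, and the second link fewer than $4At$ times as a second hop. Each condition excludes at most $k/4$ nodes, so Lemma 1 applies. Fix an outcome satisfying its conclusion, and use it in every super-round. Delivery takes $8At$ rounds.

The corrupted set spoils at most $f$ of the words in this fixed pattern. Declare bad the corrupted core nodes and both endpoints of each spoiled word. ∎

**Claim 3 (Coin).** *There is an $O(1)$-round protocol with the following property. Conditioned on any history, there is a uniformly distributed $\Lambda\in[N]$ such that, with probability at least $1-1/q$, every honest core node outputs $\Lambda$.*

*Proof.* Each tree produces one bit. Every leaf draws a uniform sign $\pm1$ and sends it up. A member of a committee at height $i\ge1$ treats each child committee as follows: it takes a median of the values received from that committee, and truncates it to the interval $[-q^{i-1}\log n,\ q^{i-1}\log n]$. It adds the $q^2$ results and sends the sum up. Root members send the sign of their sum to the core, where each node takes the majority.

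For the analysis, let corrupted leaves draw signs too. Let $S(v)$ be the sum of the signs drawn below the tree vertex $v$. Define this tree's bit of $\Lambda$ by the sign of $S(\mathrm{root})$, breaking a tie at random. Then $\Lambda$ is uniform.

By Hoeffding's inequality, w.h.p. $|S(v)|\le q^i\log n$ for every $v$ of height $i$. Assume this, and let $\phi(v)$ count the nodes in committees strictly below $v$ that are corrupted by the end of the protocol. We show by induction that each honest member at $v$ computes $S(v)$ to within $4\phi(v)\log n$.

This is clear at the leaves. Consider a child $u$ of a vertex at height $i$. If fewer than half of its committee is corrupted, the median lies between two honest values. Its error is then at most $4\phi(u)\log n$, and truncation does not increase it. Otherwise the error after truncation is at most $2q^{i-1}\log n$, which is at most $4\log n$ per corrupted member of $u$'s committee. Summing over the children completes the induction.

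The root committee has $N>2f$ members. So all honest core nodes obtain the right bit whenever $|S(\mathrm{root})|>4f\log n$. A sum of $N^2$ signs violates this with probability $O(f\log n/N)=O(q^{-10}\log n)$. A union bound over the trees finishes the proof. ∎

## 3 Robust execution on a core-periphery network

### 3.1 Necessity of the fault bound

Some loss is unavoidable. In a network with $O(n)$ links, half the nodes have constant degree, so the adversary can isolate a number of honest nodes proportional to its budget.

The limit of about $\sqrt n$ faults is unavoidable too. The following is a version of the bound of Bar-Joseph and Ben-Or (1998). We include a proof because our protocols may err and may lose nodes.

**Theorem 1.** *Consider an $r$-round protocol on any $n$-node network, even with unbounded messages. Suppose that with probability at least $2/3$ it robustly delivers the median (or the mode) of the inputs to all nodes, losing at most $n/4$ of them, against $g\le n/10$ adaptive faults. Then $g=O\big(r\sqrt{n\log (2r)}\big)$.*

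*Proof.* A configuration lists the states of all nodes. Corrupted nodes keep a state too, and follow the protocol from it unless we say otherwise. Let $\mathrm{val}(C)$ be the probability that more than $n/2$ nodes output $1$ when the protocol continues from $C$ undisturbed. Put $\beta=1/(8r)$.

After $i$ rounds, the adversary will have configurations $C_0,C_1$ that differ in at most one node, where $C_0$ is the actual configuration and

$$\mathrm{val}(C_0)\le \tfrac12+i\beta,\qquad \mathrm{val}(C_1)\ge\tfrac12-i\beta. \tag{1}$$

Such a pair exists in any chain of configurations that changes one node at a time, whose first member satisfies the first inequality and whose last member satisfies the second. Indeed, take the last member satisfying the first inequality, together with its successor (or itself, if it has none). For $i=0$, use a chain from the all-zero input to the all-one input.

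Given (1), let $\omega$ be the vector of coins of the next round, and let $C_j(\omega)$ be the undisturbed successor of $C_j$. Let $A_j$ be the set of $\omega$ for which $C_j(\omega)$ satisfies its inequality in (1) with $i+1$ in place of $i$. Markov's inequality gives $\Pr[A_j]\ge\beta$.

For a product measure on $n$ coordinates and the Hamming distance,

$$\Pr[A]\cdot\Pr[\mathrm{dist}(\omega,A)\ge x]\le e^{-x^2/2n}$$

(McDiarmid, 1998). So with probability at least $1-2\beta$ there are $\omega_0\in A_0$ and $\omega_1\in A_1$, both within distance $2\sqrt{n\ln(1/\beta)}$ of the actual $\omega$.

The adversary corrupts the nodes where $\omega_0$ or $\omega_1$ differs from $\omega$, and the node where $C_0$ and $C_1$ differ. All other nodes send the same messages in both scenarios. Hence the adversary can give each node, separately, its state in $C_0(\omega_0)$ or its state in $C_1(\omega_1)$. These hybrids form a chain, which restores (1).

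With probability at least $3/4$ this succeeds in all $r$ rounds, using $O(r\sqrt{n\log(2r)})$ corruptions. At the end all values are $0$ or $1$, so $\mathrm{val}(C_0)=0$ and $\mathrm{val}(C_1)=1$. Thus exactly $\lfloor n/2\rfloor$ nodes output $1$. In a robust execution, however, all but $g+n/4$ nodes output the same value. So this adversary must exceed the budget $g$. ∎

### 3.2 Description of the CP-Robust algorithm

We first bring the given program into a convenient form. Pad it to $k$ machines with $ak$ words each, for a large constant $a$, and name the machines like the core nodes.

Let the initial memory of a machine be the list of inputs that its core node receives as a representative. Add opening steps that bring the $t$ copies of each input to the machine expecting it, replace them by their majority value (zero if there is none), and clear all other words. Add closing steps that copy each output to the machines of its owner's representatives.

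Next, split each memory into $q$ equal *blocks*. In an *exchange* in a given digit, every machine sends its $j$th block to the machine obtained by setting that digit of its name to $j$.

Any permutation of the words can be carried out by $O(1)$ exchanges and local rearrangements. To see this, note that the sources and destinations form an $ak$-regular bipartite multigraph. Split it into perfect matchings, and route $a$ of the matchings through each machine. This gives two all-to-all transfers with $a$ words per pair. Each transfer is done by correcting one digit of the address at a time, in $d+10$ exchanges.

All added steps are checkable. We may therefore assume a checkable program of $O(T)$ steps in which every permutation is an exchange or the identity.

**Storage.** Put $h=q/2$. By the Gilbert–Varshamov bound, there is a binary $h\times q$ matrix $B$ generating a code $\mathcal B$ of distance at least $q/10$. Write a block as an array of bits $x(i,j)$, with $i\in[h]^d$ and $j\in[\ell]$, where $\ell=O(q^9\log n)$. Its *share* at position $p\in[q]^d$ is the $\ell$-bit string whose $j$th bit is

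$$\sum_{i\in[h]^d}B(i_1,p_1)\cdots B(i_d,p_d)\,x(i,j)\pmod 2 .$$

This is the tensor code $\mathcal B^{\otimes d}$, applied for each $j$. Distinct blocks have different shares in at least $10^{-d}N$ positions. The shares of a whole memory at one position take $O(q^{10})$ words.

Let $\theta=q^{-3}$. A block is *stored* in a district if all but at most $2\theta N$ of its good nodes hold their share. Any honest node of the district can then read it in one super-round, since $2\theta N+3f<10^{-d}N/2$.

Each district stores the memories of its $N$ machines. Its nodes play three roles: *holders* of shares, *provers* that perform local steps, and *judges* of the provers.

**Phase $b\ge1$ (step $b$ of the program).** In each district, let $U$ be the set of unfinished machines, initially all $N$. Repeat steps 1–5, called an *attempt*, $d+1$ times, idling if $U$ is empty.

1. **Assigning provers.** By a fixed rule, give each machine in $U$ its own $\lfloor N/|U|\rfloor$ nodes of the district as provers.
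2. **Holders to provers.** Each prover reads the memory $X$ of its machine and finds $Y$ with $(X,Y)\in R$.
3. **Provers to holders.** Each prover sends every holder its shares of $Y$.
4. **Auditing.** Every node of the district runs Audit on every prover, $t$ times in succession. Its verdict on a prover is the majority outcome.
5. **Agreeing.** The district runs Agree on the vectors of verdicts. A machine with an accepted prover leaves $U$, and the shares sent by its first accepted prover become its new shares.
6. **Moving the shares.** After the last attempt, perform the exchange. If a block changes district, each holder sends its share to the node at the same position in the new district.

**Phase 0 (initialization).** Every node sends its input to its representatives. Each district then makes one attempt in which every node is the only prover of its own machine. Here $X$ is zero, $R$ allows every pair, and $Y$ is the initial memory. A machine whose prover is rejected gets the zero memory, all of whose shares are zero.

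**Final phase.** Each core node reads the memory of its machine and forwards the outputs to the nodes it represents. Every node outputs the majority of the values from its representatives.

### 3.3 Audit procedure

A *table* assigns an $\ell$-bit string $w(p)$ to every position $p$. A list of $q$ tables is *$\eta$-close* to a memory if each table differs from the shares of the corresponding block in at most $\eta N$ positions.

Let $\mathbb F$ be the field with $2^{\lceil\log n\rceil}$ elements. A *probe* of $w$ at $p$ returns $\sum_j\lambda_jw(p)_j$, for a vector $\lambda\in\mathbb F^\ell$ described by $O(1)$ words.

We use two known results.

**Tensor testing** (Viderman, 2015, following Ben-Sasson and Sudan, 2006). For every $d\ge3$ there is $\alpha>0$ such that the following holds for every linear code $\mathcal C$ of relative distance at least $1/10$ over a finite field. If an array has relative distance $\eta$ from $\mathcal C^{\otimes d}$, then on at least an $\alpha\eta$ fraction of the axis-parallel two-dimensional planes its restriction is not in $\mathcal C^{\otimes2}$.

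**Sum-check** (Lund et al., 1992). Let $H\subseteq\mathbb F$, and let $P$ have degree at most $D$ in each of $M$ variables. There is an $M$-round public-coin protocol, with messages of at most $D+1$ field elements, that turns a claimed value of $\sum_{u\in H^M}P(u)$ into a claimed value of $P$ at a random point. For a prover that follows the protocol, a true claim gives a true claim. For any prover, a false claim gives a false claim or a rejection, except with probability $MD/|\mathbb F|$.

Note that $B$ generates a code of the same distance over every finite field of characteristic two, as one sees by expanding in a binary basis.

**Lemma 2.** *Fix $q$ old tables that are $2\theta$-close to a memory $X$, and $q$ new tables. For a checkable relation $R$, the procedure* Audit *below uses $O(1)$ messages of $O(q^4)$ words between a prover and a judge, followed by at most $q^7$ probes. The probed positions depend only on the judge's coins, and each position receives at most $q^7/N$ probes in expectation. If the probes are answered according to the tables, then each of the following holds with probability at least $1-q^{-1/2}$.*

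*(a) If the new tables are exactly the shares of some $Y$ with $(X,Y)\in R$, and the prover knows $X,Y$ and follows the procedure, then the judge accepts.*

*(b) If the new tables are not $\theta$-close to any $Y$ with $(X,Y)\in R$, then the judge rejects, whatever the prover does.*

*Proof.* The judge tosses each coin only after the preceding message has arrived. It always completes the procedure, makes all probes at the end, and accepts if every check passes.

*Part 1: testing the new tables.* For each new table, the judge repeats the following $\lceil q^3\log^2n\rceil$ times. It picks a random axis-parallel plane and a random $\rho\in\mathbb F$, and probes the whole plane with $\lambda_j=\rho^j$. It checks that the answers form a codeword of $\mathcal B^{\otimes2}$ over $\mathbb F$.

Correct shares always pass. Suppose a table differs in more than $\theta N$ positions from the shares of every block. Regard its entries as elements of $GF(2^\ell)$. By tensor testing, on at least an $\alpha\theta$ fraction of the planes, some binary parity check fails for some index $j$. Applied to the answers, that check is a nonzero polynomial in $\rho$ of degree at most $\ell\le|\mathbb F|/2$. So the table passes all repetitions with probability $e^{-\Omega(\log^2 n)}$.

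From now on we may assume that the new tables are $\theta$-close to a memory $Y$, which is then unique.

*Part 2: from the output of the circuit to its input.* Unfold the circuit for $R$ into a formula, and cut it into $S=O(1)$ layers of depth $\log q$. This gives bit arrays $V_0=(X,Y),V_1,\dots,V_S$ of polynomial size. Each bit of $V_s$ is a function of $q$ bits of $V_{s-1}$, and $V_S$ holds the output.

Identify $[h]$ with a set $H\subseteq\mathbb F$, and index each array by $H^M$ for a constant $M$, padding with zeros. In $V_0$, the first $d$ coordinates give the index $i$ within a block, and the others give the block and the index $j$. Let $(L_y)_{y\in H}$ be the Lagrange basis for $H$, and put

$$E(z,u)=\prod_{e=1}^M\sum_{y\in H}L_y(z_e)L_y(u_e),\qquad \hat V_s(z)=\sum_{u\in H^M}E(z,u)V_s(u).$$

Then $\hat V_s$ extends $V_s$ and has degree less than $h$ in each variable.

Let $\varphi_1(u),\dots,\varphi_q(u)\in H^M$ be the locations of the arguments of bit $u$ in layer $s$. Extend each $\varphi_e$ to a polynomial map of degree less than $h$ in each variable. Likewise, interpolate the functions computed in this layer by a polynomial $\Gamma(u,y_1,\dots,y_q)$, of degree less than $h$ in each coordinate of $u$ and multilinear in the $y_e$. The polynomial

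$$P_s(u)=\Gamma\big(u,\hat V_{s-1}(\varphi_1(u)),\dots,\hat V_{s-1}(\varphi_q(u))\big)$$

agrees with $V_s$ on $H^M$ and has degree $O(q^3)$ in each variable.

The judge maintains at most $q$ claims $\hat V_s(z^{(e)})=a_e$. It starts at $s=S$ with the claim that the output is $1$. To descend one layer, it picks a random $\rho\in\mathbb F$ and runs sum-check on

$$\sum_e\rho^ea_e=\sum_{u\in H^M}\Big(\sum_e\rho^eE(z^{(e)},u)\Big)P_s(u).$$

At the final point $u^*$, the prover states the $q$ values $\hat V_{s-1}(\varphi_e(u^*))$. The judge checks that they yield the claimed value of the summand, and adopts them as its new claims.

In case (a), all claims are true and all checks pass. In case (b), the first claim is false. So, except with probability $O(q^3/|\mathbb F|)$, a check fails or some claim about $\hat V_0$ is false.

*Part 3: from the input to the shares.* The value $\hat V_0(z)$ is a sum of $2q$ terms, one per block. The term of block $x$ is $\Phi(\mu_1,\dots,\mu_d)$, where

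$$\Phi(\nu_1,\dots,\nu_d)=\sum_{i\in H^d}\nu_1(i_1)\cdots\nu_d(i_d)\sum_j\lambda_jx(i,j).$$

Here $\mu_e=(L_y(z_e))_{y\in H}$, and $\lambda$ is determined by $z$ and the name of the block. Write $B_y$ for column $y$ of $B$. Since $\mathbb F$ has characteristic two, probing a correct share at $p$ with $\lambda$ returns $\Phi(B_{p_1},\dots,B_{p_d})$.

For each claim, the prover states the $2q$ terms and the judge checks their sum. Each term is then tested by $\lceil\log^2n\rceil$ parallel copies of the following procedure. For $e=1,\dots,d$, the prover sends the linear form

$$\nu\mapsto\Phi(B_{p_1},\dots,B_{p_{e-1}},\nu,\mu_{e+1},\dots,\mu_d).$$

The judge checks its value at $\mu_e$ against the current claim, picks $p_e\in[q]$ uniformly, and takes its value at $B_{p_e}$ as the next claim. It compares the last claim with a probe at $p$.

If a claim is false and the check passes, then the form sent is wrong. It therefore differs from the true form on at least a tenth of the columns of $B$. The challenges of the copies are independent at every stage. Hence, for a false term, the probability that all checks pass and all copies end with true claims is at most $(1-10^{-d})^{\log^2n}$.

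Part 3 makes $O(q^2\log^2n)$ probes at uniform positions. The probability that any of them meets an incorrect share is $O(\theta q^2\log^2n)=O(q^{-1}\log^2n)$. Otherwise, true final claims pass and false ones fail. Adding the error probabilities proves (a) and (b).

The messages have $O(q^3\log^2n)$ words. There are $O(q^6\log^2n)$ probes in all, and they are spread evenly over the positions in expectation. ∎

### 3.4 Agree procedure

Each node of a district holds a vector of $N$ bits. Sending all vectors to all nodes would take too long, so the nodes disperse them first and then retrieve only a few. Fix a Reed–Solomon code of length $N$ and dimension $N/2$ over $\mathbb F$. The procedure has $t$ iterations of the following form.

1. **Dispersal.** Each node encodes its vector and sends the $p$th symbol to the node at position $p$.
2. **Elections.** The following is done $t$ times in succession. The coin of Claim 3 names a position. Each node sends to the whole district the symbol it got from that position, and each node decodes what it receives.
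3. **Update.** Each node replaces its vector by the coordinatewise majority of the $t$ decoded vectors.

All districts use the same coins.

**Lemma 3.** *Let $W$ be a set of at least $N-N/q$ good nodes of the district, determined before* Agree *starts. W.h.p., all honest nodes of the district end with the same vector, and each of its coordinates equals that coordinate in the initial vector of some node of $W$.*

*Proof.* Call an election *successful* if all honest nodes obtain the same position $\Lambda$, and the node at $\Lambda$ was good at the end of the dispersal. In the first iteration, also require this node to be in $W$.

The eligible positions are fixed before the coin is tossed. So each election succeeds with conditional probability at least $1-3/q$. In a successful election, every honest node receives at most $3f<N/4$ wrong symbols and decodes the vector dispersed by $\Lambda$. This holds even if $\Lambda$ has since been corrupted.

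Except with probability $t2^t(3/q)^{t/2}$, most elections in every iteration are successful. Then each updated coordinate comes from a successfully elected vector, which gives the second assertion by induction. Moreover, once all honest nodes hold the same vector, they keep it.

Except with probability $(3t/q)^t$, some iteration has only successful elections. After that iteration all honest nodes hold the same vector. ∎

### 3.5 Correctness of the CP-Robust algorithm

**Claim 4.** *Suppose that an attempt starts with the memories of the district stored and with all its honest nodes holding the same set $U$. Then w.h.p. the honest nodes agree on the set of accepted provers, and:*

*(i) every prover that is still honest is accepted;*

*(ii) for every accepted prover there is $Y$ with $(X,Y)\in R$ such that, for each block of $Y$, all but at most $\theta N$ good nodes received the correct share from that prover.*

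*Proof.* At the end of step 3, define the old and new tables of each prover by the shares that the good nodes hold. At bad positions, fill in the correct share for an old table or an honest prover, and zero otherwise. The old tables are $2\theta$-close to $X$. The new tables of an honest prover are exact, by Claim 2. All tables are fixed before any audit coin is tossed.

The *ideal outcome* of an audit is its outcome if the probes are answered from these tables. Call an audit *mistaken* if its judge is good throughout and its ideal outcome either rejects a prover that is honest throughout, or accepts tables as in Lemma 2(b). Each audit is mistaken with conditional probability at most $q^{-1/2}$. So a given pair of judge and prover has $t/4$ or more mistaken audits with probability at most $2^tq^{-t/8}$. W.h.p. no pair does.

The probes fit in the channels. In one repetition, the number of probes from a given judge to a given holder is a sum of independent variables in $[0,q^7]$, one per prover, with total mean at most $q^7$. By the Chernoff bound it exceeds $q^8$ with probability at most $2^{-q}$.

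Thus a good judge obtains the ideal outcome unless it probes a bad node. The adversary may choose its victims after seeing the probes, so we apply Lemma 1. The objects are the pairs of judge and prover. Their choices are the sets of nodes probed in their $t$ audits, where for the analysis corrupted judges toss their coins too. These sets are independent, and each meets a fixed set of at most $3f$ nodes with probability at most $3fq^7/N\le1/q$.

W.h.p., therefore, the set of nodes that are bad at the end of step 4 spoils at most $3f$ pairs. Let $W$ consist of the judges that are good at that time and are the judge of no spoiled pair. Then $|W|\ge N-6f\ge N-N/q$.

For a judge in $W$ and any prover, more than half of the audits are unmistaken and probe no bad node. So the verdicts of every judge in $W$ satisfy (i) and (ii). Both conditions concern one coordinate at a time, so Lemma 3 transfers them to the agreed vector. ∎

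**Claim 5.** *W.h.p., every phase $b\ge1$ ends with $U$ empty in all districts. Moreover, there is a run of the prepared program in which every core node that stays honest has its true initial memory, and every such node learns its final memory in that run.*

*Proof.* There are polynomially many attempts, so we may assume the conclusion of Claim 4 whenever its hypothesis holds. Phase 0 then stores a memory for every machine. For an honest node this is its true initial memory, by (i).

Suppose the memories are stored at the start of a phase. By (i), a machine stays unfinished in an attempt only if all its provers are corrupted. Hence the number of machines that stay unfinished is at most

$$\frac{f}{\lfloor N/|U|\rfloor}\le\frac{2f}{N}\,|U|\le\frac{|U|}{q}.$$

Since $N=q^d$, none is left after $d+1$ attempts.

By (ii), every machine now has a legal next memory, and each of its blocks has a wrong share at no more than $\theta N$ good nodes. Moving a block adds at most $3f\le\theta N$ wrong shares. So the memories are stored at the start of the next phase. Errors do not accumulate, because every phase creates fresh shares. In the final phase, each honest core node reads its memory correctly. ∎

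Now let $F$ be the final set of corrupted nodes. Declare lost the honest nodes that do not have a majority of their representatives outside $F$. By Claim 1 there are at most $|F|$ of them. For every other honest node, the opening steps recover its true input, and most of its representatives report its output correctly. The execution is therefore robust.

### 3.6 Running time analysis of the CP-Robust algorithm

A node is a prover for at most one machine in an attempt. So steps 2 and 3 send $O(q^{10})$ words per pair of nodes in a district, and take one super-round each.

Step 4 takes $O(1)$ super-rounds, by Lemma 2 and the bound on probes in Claim 4. In the unlikely event that the probes do not fit, the excess is dropped. Step 5 takes $O(1)$ super-rounds and $t^2$ coins. In step 6, a holder sends the shares of $N$ blocks, or $O(k/q)$ words, to each of at most $q$ nodes, which takes one super-round.

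By Claims 2 and 3, every phase takes $O(1)$ rounds. Together with Section 3.5, this proves our main result.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$ and all large $n$, there is an $n$-node CP-network with $O(n)$ links and maximum degree $O(\sqrt n)$ with the following property. Every checkable core program of $T\le n^{O(1)}$ steps can be executed on it in $O(T)$ rounds so that, against any adaptive full-information adversary corrupting at most $n^{1/2-\varepsilon}$ nodes, the execution is robust w.h.p. The lost nodes are determined by the set of corrupted nodes, and are no more numerous than they are.*

## 4 Additional algorithms in Byzantine networks

### 4.1 Technical preliminaries

By Theorem 2, it suffices to design checkable programs for the fault-free setting. We need three operations on lists of $O(n)$ records of $O(1)$ words: sorting, prefix sums, and copying each marked record to the unmarked records that follow it.

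**Claim 6.** *Each of these operations has a checkable core program with $O(1)$ steps.*

*Proof.* Inside one machine, all three operations have circuits of depth $O(\log n)$. For sorting, compare all pairs and count. Comparing the result with $Y$ then checks the step.

For prefix sums and copying on the whole list, each machine sends its total, or its last marked record, to all the others, and they finish locally.

For sorting we use Columnsort (Leighton, 1985). It sorts $s$ columns of $r$ keys, where $s$ divides $r$ and $r\ge2(s-1)^2$, by four rounds of sorting columns, interleaved with fixed permutations. Pad all sizes to powers of two. With $r=\Theta(\sqrt n)$, Columnsort sorts groups of $\Theta(n^{3/4})$ keys. A second application, with these groups as columns, sorts the whole list. ∎

### 4.2 Sorting and aggregate functions

Every node holds one value of $O(1)$ words.

**Theorem 3.** *On $G_n$, against $n^{1/2-\varepsilon}$ adaptive faults, sorting, rank finding, median finding, mode finding and counting distinct values can be performed robustly in $O(1)$ rounds w.h.p. Ties for the mode are broken by value.*

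*Proof.* Sort the pairs (value, owner). The index of a pair is its rank, and sorting by owner returns the ranks. The median is at the middle index.

Mark the first occurrence of each value. Summing the marks counts the distinct values. Copying the index of each mark lets the last occurrence of a value compute its frequency. Each machine then announces its most frequent value to all machines. Apply Claim 6 and Theorem 2. ∎

### 4.3 Routing and parallel algorithms

In the *routing* task, every node has a message of $O(1)$ words and a destination. Of the messages addressed to it, a node should receive the one with the smallest sender. If the honest nodes have distinct destinations, a robust execution with at most $|F|$ lost nodes delivers all but $O(|F|)$ of their messages.

**Theorem 4.** *On $G_n$, against $n^{1/2-\varepsilon}$ adaptive faults, the following can be performed robustly w.h.p.:*

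*(i) routing, in $O(1)$ rounds;*

*(ii) $T\le n^{O(1)}$ steps of a deterministic priority CRCW PRAM with $O(n)$ processors and $O(n)$ words of memory, whose word operations have circuits of depth $O(\log n)$, in $O(T)$ rounds;*

*(iii) computing a minimum spanning forest of an $n$-vertex graph given as $O(1)$ weighted edges per node, in $O(\log n)$ rounds.*

*Proof.* To simulate a PRAM step, sort the memory cells together with the requests, by address and then by priority. For writes, each cell takes the value of the request that immediately follows it, if that request has its address. For reads, copy each cell to its requests. Then sort everything back. With Claim 6 and Theorem 2, this proves (ii).

Routing is a single write step. Part (iii) follows from the algorithm of Awerbuch and Shiloach (1987), which takes $O(\log n)$ steps on a priority CRCW PRAM with linearly many processors and cells. ∎

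### 4.4 The congested clique

Finally, consider a clique of $\kappa$ nodes with no periphery, and put $n=\kappa^2$. Each node is one machine of a core program, with its initial memory as input and its final memory as output.

**Theorem 5.** *For fixed $\varepsilon\in(0,1/2)$, every checkable program of $T\le\kappa^{O(1)}$ steps, with $O(\kappa)$ words per machine, can be executed robustly on the $\kappa$-node congested clique in $O(T)$ rounds w.h.p., against $\kappa^{1/2-\varepsilon}$ adaptive faults. No honest node is lost.*

*Proof.* Let each node play $O(1)$ of the $k=\Theta(\kappa)$ core nodes, including that of its own machine. Since $d>40$, the number of corrupted core nodes is $O(\sqrt k)\le q^{d-10}=f$. Omit the representatives and the opening and closing steps. Claims 2, 4 and 5 then use nothing outside the core except the coin.

To obtain the coin, every node sends $\log N$ random signs to all nodes, and each bit is read from the sign of the corresponding sum. The adversary changes a sum by at most $2\kappa^{1/2-\varepsilon}$. So the coin fails with probability $O(\kappa^{-\varepsilon}\log\kappa)\le1/q$, as Claim 3 requires. Claim 5 now gives the result. ∎

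By Theorem 1, the exponent $1/2$ is optimal here as well.
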